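# Internal habits and optimality: a short proof by geometric averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the growth model with multiplicative internal habits of Carroll et al. [9, 10], utility is not jointly concave in consumption and habits. For risk aversion $\sigma>1$ and habit weight $\gamma\in[0,1]$, Bambi and Gozzi [6] have nevertheless shown, by means of viscosity solutions, that the value function is $C^1$ and that there is a unique optimal control, given in feedback form. We give a short and self-contained proof of their theorem. It rests on one observation: the geometric mean of two consumption plans costs no more, and yields no less utility, than the two plans do on average. The proof applies whenever the value is finite. This is always so when the net return on capital is nonnegative, and for a negative return we give the exact condition.

**JEL Classification:** C61, D91, E21, O40

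**Keywords:** Habit Formation; Endogenous Growth; Geometric Mean; Hidden Convexity; Feedback Control.

## 1 Introduction

Carroll et al. [9, 10] explain how faster growth can raise saving by adding internal habits to an endogenous growth model. Their household values consumption $c$ through the ratio $c/h^\gamma$, where the habit $h$ is a moving average of its own past consumption. In the usual range, $\sigma>1$ and $0<\gamma\le 1$, the resulting utility is not jointly concave in $(c,h)$; see Alonso-Carrera et al. [3] and Yang and Zhang [14]. The standard sufficiency theorems therefore do not apply.

Bambi and Gozzi [6, Theorem 1] have shown that a unique optimal plan exists all the same, and that it is generated by a feedback rule built from the derivatives of the value function. Theirs is the only proof known to us. They reduce the problem to one state variable, identify the value function as a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, and prove that it is differentiable. They then study the feedback near the boundary and conclude with a verification theorem. These steps are sketched in [6] and adapt arguments from several other papers, notably Freni et al. [12].

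Viscosity methods have since been applied to versions of the model with two goods [5] and with noise [2]. For $\gamma=1$ and a floor on the consumption-to-habit ratio, Angoshtari et al. [4] instead construct a solution of the HJB equation from a free boundary problem.

In this paper we show that the difficulty disappears if plans are averaged geometrically. By the Cauchy-Schwarz inequality, the plan $\sqrt{c_1c_2}$ builds a habit no larger than the geometric mean of the habits built by $c_1$ and $c_2$. It follows that it is at least as good as the two plans are on average. It is also cheaper than they are on average, by half the squared distance between $\sqrt{c_1}$ and $\sqrt{c_2}$ in a weighted $L^2$ space. This gives existence and uniqueness in a single step. It also makes the value function concave in the logarithm of the initial habit. Since the value function is convex in a power of the initial habit, it can have no kinks.

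Apart from elementary facts on convex functions of one variable, we use only the inequalities of Cauchy-Schwarz and Jensen, Fatou's lemma, the completeness of $L^2$, and uniqueness for ordinary differential equations with a locally Lipschitz right-hand side. We need no viscosity solutions, boundary analysis, transversality condition or verification theorem, and we assume no result of [6].

The ingredients have well-known antecedents.

- Convexity with respect to geometric means is the basis of geometric programming [1, 11], which has been applied to positive linear systems in [13].
- Kamma and Pelsser [15] use the logarithm of consumption in a model with multiplicative habits. They specify the habit so that $\log h$ is *linear* in $\log c$. For the habit of [9, 10], $\log h$ is only *convex* in $\log c$, and our point is that this suffices.
- Our existence argument imitates the proof of the projection theorem in Hilbert space.
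- Our differentiability argument is in the spirit of Benveniste and Scheinkman [7]. It is a one-dimensional form of the fact that a function which is both semiconcave and semiconvex has a Lipschitz gradient [8].
- The homogeneity and monotonicity of the value function, and the passage to ratios, are as in [6].

Section 2 describes the problem, Section 3 explains the method and states the results, and Section 4 concludes. Appendix A contains the complete proof of the theorem. Appendix B treats the parameters for which the value is infinite.

## 2 The Optimal Control Problem

As in [6], the parameters belong to

$$\Theta:=\{(A,\theta,\rho,\delta,\sigma,\gamma):\ A,\theta>0,\ \rho\in(0,1),\ \delta\in[0,1],\ \sigma>1,\ \gamma\in[0,1]\}.$$

We write

$$B:=A-\delta,\qquad p:=\sigma-1>0,\qquad q:=\gamma p\ge0,\qquad \eta:=q-p=(1-\gamma)(1-\sigma)\le 0 .$$

A *plan* is a locally integrable function $c:[0,\infty)\to(0,\infty)$. Functions that agree almost everywhere are identified. Given $k_0,h_0>0$, capital and habits follow

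$$\dot k=Bk-c,\quad k(0)=k_0,\qquad\qquad \dot h=\rho(c-h),\quad h(0)=h_0. \tag{1}$$

The habit is automatically positive, and the plan is *admissible* if $k(t)>0$ for all $t\geq 0$. Problem $(\mathbf P)$ is to maximize

$$\int_0^\infty e^{-\theta t}u(c(t),h(t))\,dt,\qquad u(c,h):=\frac{(c/h^\gamma)^{1-\sigma}}{1-\sigma}=-\frac1p\,c^{-p}h^{q}, \tag{2}$$

over admissible plans. Its value function is $V(k_0,h_0)$, and its current value Hamiltonian is

$$H_{CV}(k,h,\psi,\lambda;c):=u(c,h)+\psi(Bk-c)+\lambda\rho(c-h).$$

Put $\beta:=\max\{B,-\rho\}$. We shall see that $V$ is finite exactly when

$$\theta+pB-q\beta>0. \tag{F}$$

If $B\ge0$, the left-hand side equals $\theta-\eta B>0$, so (F) holds automatically. No such condition is displayed in [6], where finiteness is obtained from the plan $c\equiv Bk_0$, so that $B>0$ is tacitly assumed.

It is convenient to put $(\mathbf P)$ in static form. The habit generated by a plan $c$ from the initial level $x>0$ is

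$$h^{x,c}(t)=e^{-\rho t}x+\rho\int_0^te^{-\rho(t-s)}c(s)\,ds. \tag{3}$$

Define the *cost* and the *loss* of the plan, both with values in $(0,\infty]$, by

$$\pi(c):=\int_0^\infty e^{-Bt}c(t)\,dt,\qquad L(x;c):=\int_0^\infty e^{-\theta t}c(t)^{-p}\,h^{x,c}(t)^q\,dt .$$

Since $e^{-Bt}k(t)=k_0-\int_0^te^{-Bs}c(s)\,ds$ is strictly decreasing, a plan is admissible if and only if $\pi(c)\le k_0$. Hence

$$W(k,x):=-pV(k,x)=\inf\{L(x;c):\ \pi(c)\le k\}. \tag{4}$$

## 3 Geometric Averaging

The following inequality takes the place of concavity. Its proof is in Appendix A.2.

**Proposition 1** *Let the parameters belong to $\Theta$. For all plans $c_1,c_2$ and all $x_1,x_2>0$,*

$$L\big(\sqrt{x_1x_2};\sqrt{c_1c_2}\big)\le\tfrac12\big[L(x_1;c_1)+L(x_2;c_2)\big]. \tag{5}$$

After some elementary bounds on $W$ (Appendix A.1), the proof of the theorem has three steps.

(I) By (5), the square roots of any minimizing sequence in (4) form a Cauchy sequence. Hence there is exactly one optimal plan (Appendix A.3).

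(II) The function $W(k,x)$ is convex in $\log x$ and concave in $x^{1+q}$. By homogeneity it then has a locally Lipschitz gradient (Appendix A.4).

(III) Differentiating Bellman's principle along the optimal plan gives the feedback rule (Appendix A.5).

The theorem of [6] also covers an auxiliary problem $(\tilde{\mathbf P})$, written in the ratios $z=k/h$ and $a=c/h$. For us this is a final change of variables (Appendix A.6). The state equation is

$$\dot z=(B+\rho)z-(1+\rho z)a,\qquad z(0)=z_0>0. \tag{6}$$

A positive, locally integrable control $a$ is admissible if $z(t)>0$ for all $t\ge 0$, and one maximizes

$$J(z_0;a):=\int_0^\infty\frac{a(t)^{1-\sigma}}{1-\sigma}\,e^{-(\theta+\rho\eta)t+\rho\eta\int_0^ta(s)ds}\,dt .$$

The value function is $V_0(z_0)$, and the current value Hamiltonian is

$$\tilde H_{CV}(z,v,\xi;a):=(B+\rho)z\xi-\big[(1+\rho z)\xi-\rho\eta v\big]a+\frac{a^{1-\sigma}}{1-\sigma}.$$

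We can now state Theorem 1 of [6], with the finiteness condition made explicit.

**Theorem 1** *Let the parameters belong to $\Theta$ and satisfy (F), as they do whenever $B\ge0$. Then $V_0$ and $V$ are finite, strictly negative and of class $C^1$, on $\mathbb R_{++}$ and $\mathbb R^2_{++}$ respectively, with locally Lipschitz derivatives. Moreover:*

*(i) For every $z>0$, the function $a\mapsto\tilde H_{CV}(z,V_0(z),V_0'(z);a)$ has a unique maximizer on $(0,\infty)$, namely*

$$G_0(z)=\big[(1+\rho z)V_0'(z)-\rho\eta V_0(z)\big]^{-1/\sigma}.$$

*For every $z_0>0$, the closed loop equation*

$$\dot z=(B+\rho)z-(1+\rho z)G_0(z),\qquad z(0)=z_0, \tag{7}$$

*has a unique solution $z^*$, which is defined and strictly positive on $[0,\infty)$. The control $a^*=G_0(z^*)$ is the unique optimal control of $(\tilde{\mathbf P})$ at $z_0$.*

*(ii) For all $k,h>0$, the function $c\mapsto H_{CV}(k,h,V_k(k,h),V_h(k,h);c)$ has a unique maximizer on $(0,\infty)$, namely*

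$$G(k,h)=h^{\gamma-\gamma/\sigma}\big[V_k(k,h)-\rho V_h(k,h)\big]^{-1/\sigma}.$$

*For all $k_0,h_0>0$, the closed loop system*

$$\dot k=Bk-G(k,h),\qquad \dot h=\rho\,(G(k,h)-h),\qquad (k(0),h(0))=(k_0,h_0), \tag{8}$$

*has a unique solution $(k^*,h^*)$, whose components are defined and strictly positive on $[0,\infty)$. The plan $c^*=G(k^*,h^*)$ is the unique optimal control of $(\mathbf P)$ at $(k_0,h_0)$.*

The next result, proved in Appendix B, shows that Theorem 1 covers every point of $\Theta$ at which its conclusions can hold.

**Proposition 2** *If the parameters belong to $\Theta$ and (F) fails, then $V\equiv-\infty$ and $V_0\equiv-\infty$.*

## 4 Concluding Remarks

For $\sigma>1$, the model of Carroll et al. is a convex problem in the logarithm of consumption. When the value is finite, this allows the optimal plan to be found first and the feedback rule to be read off from it. Global existence and positivity for the closed loop system then need no separate proof, because the optimal path is already a global positive solution.

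The assumption $\sigma>1$ enters through the sign of the utility function and of the exponent $q$, and we make no claim for $\sigma<1$. Nor have we revisited Corollaries 1 and 2 of [6], which relate the optimal plan to the first order conditions and to the path computed in [9, 10].

## Appendix A: Geometric Averaging

Throughout this appendix the parameters belong to $\Theta$ and satisfy (F). The proof of Proposition 1 does not use (F).

### A.1 Elementary properties of $W$

By (3), $L(x;c)$ is nondecreasing in $x$, and $L(\alpha x;\alpha c)=\alpha^\eta L(x;c)$ for $\alpha>0$. Hence $W(k,x)$ is nonincreasing in $k$, nondecreasing in $x$, and homogeneous of degree $\eta$. Since $e^{-\rho(t-s)}\le e^{\beta(t-s)}\le e^{\beta t}e^{-Bs}$ for $0\le s\le t$, we also have

$$xe^{-\rho t}\le h^{x,c}(t)\le\big(x+\rho\pi(c)\big)e^{\beta t}. \tag{9}$$

**Lemma 1** *We have $0<W<\infty$, and $W(k,x)\to0$ as $k\to\infty$ for each $x>0$.*

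**Proof.** If $\pi(c)\le k$, then $\int_0^1c\,dt\le e^{|B|}k$. By (9) and Jensen's inequality on $[0,1]$,

$$L(x;c)\ge e^{-\theta}(xe^{-\rho})^q(e^{|B|}k)^{-p}.$$

Thus $W>0$.

By (F) we can fix $g<B$ with $\theta+pg-q\beta>0$. Put $\bar c(t):=e^{gt}$. For every $\varepsilon>0$ the plan $\varepsilon\bar c$ costs $\varepsilon/(B-g)$, and $L(x;\varepsilon\bar c)<\infty$ by (9). Thus $W<\infty$.

For the limit we may take $x=1$, by homogeneity. For $n\ge1$, let $c_n=nh$ on $[0,n]$, so that $h(t)=e^{\rho(n-1)t}\ge1$ there, and let $c_n(t)=h(n)\bar c(t-n)$ for $t>n$. This plan has finite cost. Since $\eta\le0$,

$$L(1;c_n)=\int_0^ne^{-\theta t}n^{-p}h(t)^\eta\,dt+e^{-\theta n}h(n)^\eta L(1;\bar c)\le\frac{n^{-p}}{\theta}+e^{-\theta n}L(1;\bar c)\longrightarrow0 .\qquad\blacksquare$$

### A.2 The averaging inequality

**Proof of Proposition 1.** Put $x=\sqrt{x_1x_2}$ and $c=\sqrt{c_1c_2}$. The right-hand side of (3) is an integral against a positive measure, with one atom carrying the initial habit. The Cauchy-Schwarz inequality for this measure gives

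$$h^{x,c}(t)\le\sqrt{h^{x_1,c_1}(t)\,h^{x_2,c_2}(t)} .$$

Since $q\ge0$, the integrand of $L(x;c)$ is at most the geometric mean of the integrands of $L(x_1;c_1)$ and $L(x_2;c_2)$. It is therefore at most their arithmetic mean. $\blacksquare$

**Lemma 2** *The function $W(k,x)$ is convex in $\log x$ and strictly decreasing in $k$. Moreover, $W_k<0$ wherever this derivative exists.*

**Proof.** By Cauchy-Schwarz, $\pi(\sqrt{c_1c_2})\le\sqrt{\pi(c_1)\pi(c_2)}$. Taking infima in (5) over plans with $\pi(c_i)\le k_i$, we get

$$W\big(\sqrt{k_1k_2},\sqrt{x_1x_2}\big)\le\tfrac12\big[W(k_1,x_1)+W(k_2,x_2)\big].$$

So the functions $s\mapsto W(k,e^s)$ and $s\mapsto W(e^s,x)$ are midpoint convex. They are finite and monotone, hence locally bounded, and therefore convex. By Lemma 1 the second one is positive and tends to $0$ at $+\infty$. Its right derivative is thus negative everywhere, since otherwise the function would be nondecreasing from some point on. $\blacksquare$

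### A.3 Existence and uniqueness of the optimal plan

Fix $k_0,h_0>0$ and take any plans $c_n$ with $\pi(c_n)\le k_0$ and $L(h_0;c_n)\to W(k_0,h_0)$. Let $d_{nm}$ be the distance between $\sqrt{c_n}$ and $\sqrt{c_m}$ in $L^2([0,\infty),e^{-Bt}dt)$. Expanding the square, we find

$$0<\pi\big(\sqrt{c_nc_m}\big)=\tfrac12\big[\pi(c_n)+\pi(c_m)-d_{nm}^2\big]\le k_0-\tfrac12d_{nm}^2 .$$

By (4) and (5),

$$W\big(k_0-\tfrac12d_{nm}^2,\,h_0\big)\le\tfrac12\big[L(h_0;c_n)+L(h_0;c_m)\big]\longrightarrow W(k_0,h_0)\qquad(n,m\to\infty).$$

Since $W$ is strictly decreasing in $k$, this forces $d_{nm}\to0$.

Hence $\sqrt{c_n}$ converges in $L^2(e^{-Bt}dt)$, and so $c_n$ converges in $L^1(e^{-Bt}dt)$ to some $c^*\ge0$ with $\pi(c^*)\le k_0$. By (3), $h^{h_0,c_n}(t)\to h^{h_0,c^*}(t)>0$ for every $t$. Along a subsequence, $c_n\to c^*$ almost everywhere. Fatou's lemma, with the convention $0^{-p}=\infty$, gives

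$$L(h_0;c^*)\le W(k_0,h_0)<\infty .$$

In particular $c^*>0$ almost everywhere, so $c^*$ is admissible and optimal.

Given two optimal plans, apply the same argument to the sequence that alternates between them. Since $d_{nm}\to0$, they coincide.

### A.4 Regularity of the value function

Put $w(x):=W(1,x)$. We claim that $w$ is concave as a function of $y=x^{1+q}$. For fixed $c$ and $t$, (3) has the form $h^{x,c}(t)=\alpha x+b$ with $\alpha>0$ and $b\ge0$. The derivative

$$\frac{d}{dy}(\alpha x+b)^q=\frac{q\alpha}{1+q}\cdot\frac{(\alpha+b/x)^q}{\alpha x+b}$$

is nonincreasing in $x$, so $h^{x,c}(t)^q$ is concave in $y$. The concavity inequality is preserved when we integrate against $e^{-\theta t}c(t)^{-p}dt$. It is preserved again when we take the infimum over the set $\{c:\pi(c)\le1\}$, which does not depend on $x$. This proves the claim.

By Lemma 2, $w$ is also convex in $\log x$. It therefore has finite one-sided derivatives with $w'_-\le w'_+$, while the claim gives $w'_-\ge w'_+$. So $w$ is differentiable. The same two properties now say that $xw'(x)$ is nondecreasing and $x^{-q}w'(x)$ is nonincreasing, that is,

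$$\frac{x_1}{x_2}\,w'(x_1)\le w'(x_2)\le\Big(\frac{x_2}{x_1}\Big)^{q}w'(x_1)\qquad(0<x_1<x_2).$$

Hence $w'$ is locally bounded and then, by the same inequalities, locally Lipschitz.

By homogeneity, $V(k,h)=-p^{-1}k^\eta w(h/k)$. Thus $V$ is $C^1$ with a locally Lipschitz gradient, and it is finite and strictly negative by Lemma 1. We have $V_k>0$ by Lemma 2 and $V_h\le0$ by monotonicity, so

$$V_k-\rho V_h>0\quad\text{on }\mathbb R^2_{++}. \tag{10}$$

### A.5 The feedback rule: proof of Theorem 1(ii)

The function $c\mapsto H_{CV}(k,h,V_k,V_h;c)$ is strictly concave, with derivative $c^{-\sigma}h^q-(V_k-\rho V_h)$. By (10), and since $q/\sigma=\gamma-\gamma/\sigma$, its unique maximizer is $G(k,h)$. By Appendix A.4, $G$ is locally Lipschitz.

Let a plan $c$ keep capital positive on $[0,t]$. Continuing it optimally from $(k(t),h(t))$ gives

$$V(k_0,h_0)\ge\int_0^te^{-\theta s}u(c(s),h(s))\,ds+e^{-\theta t}V(k(t),h(t)). \tag{11}$$

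Any constant $c>0$ keeps capital positive for a short time. For such a plan, the two sides of (11) agree at $t=0$, so the derivative of the right-hand side at $t=0$ is nonpositive. As the initial state is arbitrary, this means that

$$H_{CV}(k,h,V_k,V_h;c)\le\theta V(k,h)\qquad\text{for all }k,h,c>0. \tag{12}$$

Now let $c^*$ be the optimal plan of Appendix A.3, with states $(k^*,h^*)$. Its tail after time $t$ is admissible at $(k^*(t),h^*(t))$, and so is worth at most $V(k^*(t),h^*(t))$. Hence for $c^*$ equality holds in (11) at every $t$. The states are locally absolutely continuous and $V$ is $C^1$, so we may differentiate this equality. We obtain

$$H_{CV}\big(k^*,h^*,V_k(k^*,h^*),V_h(k^*,h^*);c^*\big)=\theta V(k^*,h^*)\qquad\text{for almost every }t .$$

By (12), $c^*(t)$ maximizes the Hamiltonian, that is, $c^*=G(k^*,h^*)$ almost everywhere.

Substituting in (1) and using the continuity of $G$, we see that $(k^*,h^*)$ is a $C^1$ solution of (8) on $[0,\infty)$. It is strictly positive because $c^*$ is admissible. It is the only solution because $G$ is locally Lipschitz. $\blacksquare$

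### A.6 Passing to ratios: proof of Theorem 1(i)

Take $(k_0,h_0)=(z_0,1)$. The map $c\mapsto a:=c/h$ is a bijection of the set of positive, locally integrable functions. Indeed, the habit equation reads $\dot h=\rho(a-1)h$, so the inverse map is

$$c=ah,\qquad h(t)=e^{\rho\int_0^t(a(s)-1)ds}.$$

By (1), $z:=k/h$ satisfies $\dot z=Bz-a-\rho(a-1)z$, which is the linear equation (6). So $a$ is admissible exactly when $c$ is. Moreover $u(c,h)=a^{1-\sigma}h^\eta/(1-\sigma)$, so the payoff (2) equals $J(z_0;a)$. Therefore

$$V_0(z)=V(z,1), \tag{13}$$

and $a^*:=c^*/h^*$ is the unique optimal control of $(\tilde{\mathbf P})$. By (13), $V_0$ inherits the sign and the regularity of $V$.

By homogeneity, $V(k,h)=h^\eta V_0(k/h)$. With $z=k/h$ this gives

$$V_k-\rho V_h=h^{\eta-1}\big[(1+\rho z)V_0'(z)-\rho\eta V_0(z)\big].$$

The bracket is positive by (10). Hence $G_0$ is well defined and locally Lipschitz, and $G_0(z)$ is the unique maximizer of the strictly concave function $a\mapsto\tilde H_{CV}(z,V_0(z),V_0'(z);a)$.

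Since $q+1-\eta=\sigma$, we have $G(k,h)=hG_0(k/h)$. Thus $a^*=G_0(z^*)$ with $z^*:=k^*/h^*$, and $z^*$ is a strictly positive solution of (7) on $[0,\infty)$. It is the only solution because $G_0$ is locally Lipschitz. This completes the proof of Theorem 1. $\blacksquare$

## Appendix B: The Case of Infinite Value

This appendix is not needed for Theorem 1.

**Proof of Proposition 2.** Let $c$ be admissible at $(k_0,h_0)$, and put

$$\hat c:=e^{-Bt}c,\qquad \hat h:=e^{-\beta t}h,\qquad r:=\hat c/\hat h .$$

The bound (9) does not use (F), and gives $\hat h\le M:=h_0+\rho k_0$. Since (F) fails and $\eta\le0$,

$$e^{-\theta t}c^{-p}h^q=e^{-(\theta+pB-q\beta)t}\,r^{-p}\,\hat h^{\eta}\ge M^\eta r^{-p}.$$

There is a constant $K>0$ with $\int_0^Tr\,dt\le KT$ for all $T\ge1$. Indeed:

- If $B\le-\rho$, then $\hat h\ge h_0$ by (9), so $\int_0^Tr\,dt\le k_0/h_0$.
- If $B>-\rho$, then $(\log\hat h)'=\rho r-(B+\rho)$, so $\rho\int_0^Tr\,dt\le\log(M/h_0)+(B+\rho)T$.

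Jensen's inequality on $[0,T]$ now gives $L(h_0;c)\ge M^\eta K^{-p}T$ for every $T\ge1$. Thus $L(h_0;c)=\infty$ and $V\equiv-\infty$. The derivation of (13) does not use (F), so $V_0\equiv-\infty$ as well. $\blacksquare$

This case does occur in $\Theta$. For $A=1/4$, $\delta=\rho=\gamma=1/2$, $\sigma=3$ and $\theta=1/10$, the left-hand side of (F) equals $-3/20$.
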